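# The multi-terminal vertex separator problem: Limits of the terminal tree inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vertex separator problem, Polytope, Separation algorithm, Complexity, Extended formulation, Total dual integrality

## Abstract

Given a graph $G=(V\cup T,E)$ with terminal set $T$, the multi-terminal vertex separator problem asks for a subset of $V$ of minimum weight whose removal disconnects the terminals from each other. Cornaz, Magnouche, Mahjoub and Martin introduced the terminal tree inequalities for this problem and left the complexity of their separation open. We prove that it is NP-complete even when $G[V]$ is a tree of diameter four, a case where the separator problem itself is polynomial. We give two separation algorithms whose exponents are optimal up to constant factors under the Exponential Time Hypothesis. We also construct instances, with $G[V]$ a tree on $n$ vertices, on which the terminal tree relaxation has extension complexity $2^{\Omega(n/\log n)}$. When $G[V]$ is a forest, we determine exactly when this relaxation is integral. The condition can be tested in polynomial time and is equivalent to total dual integrality. Finally, we show that the worst-case integrality gap on these graphs is at least $6/5$.

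## 1. Introduction

Consider a simple graph $G=(V\cup T,E)$ with $k=|T|\ge2$ *terminals* and $n=|V|$ other vertices. A *separator* is a set $S\subseteq V$ such that no component of $G-S$ contains two terminals. Given nonnegative weights on $V$, the *multi-terminal vertex separator problem* (MTVSP), also known as node multiway cut, is to find a separator of minimum weight. It is NP-hard [9]. We write $P(G,T)$ for the convex hull of the incidence vectors of the separators.

In [4], Cornaz et al. describe several classes of valid inequalities for $P(G,T)$ and use them in a Branch-and-Cut algorithm. A *terminal tree* is a subtree $H$ of $G$, with at least one edge, whose leaves are exactly its terminals. Let $T(H)$ and $V(H)$ be its sets of terminal and nonterminal vertices, and let $d_H(v)$ be the degree of $v$ in $H$. The *terminal tree inequality* is

$$\ell_H(x):=\sum_{v\in V(H)}(d_H(v)-1)\,x_v\ \ge\ |T(H)|-1. \tag{1}$$

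Call $v$ a *branching vertex* if $d_H(v)\ge3$. Trees with no branching vertex give the *terminal path inequalities*, and trees with one give the *star tree inequalities*. Both classes are separated in polynomial time in [4], while the general case is stated as open [4, Remark 4.2]. The authors also ask on which graphs their inequalities describe $P(G,T)$, and on which they form a totally dual integral (TDI) system.

For the path inequalities alone, Jost and Naves [14] show that integrality and total dual integrality are both equivalent to the bipartiteness of an auxiliary graph. In [15], Magnouche et al. give TDI descriptions of $P(G,T)$ for two classes of graphs and study compositions along one-node cutsets. Tree inequalities for the edge version of the problem go back to Chopra and Rao [3] and Cunningham [5]. For that version, Erdős and Székely [8] give a dynamic program and a min–max theorem when $G[V]$ is a forest. Erdős, Frank and Székely [7] compare the resulting bound with the one obtained by packing trees.

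Separating tree inequalities is a kind of Steiner tree problem, so hardness in arbitrary graphs is to be expected. We show that it already occurs when $G[V]$ is a tree. Let

$$Q(G,T)=\{x\in[0,1]^V : x\text{ satisfies (1) for every terminal tree }H\}.$$

The remaining classes of [4] (clique star, terminal cycle, and the lifted and extended inequalities) need a cycle in $G[V]$ to produce an inequality not of the form (1). Hence, when $G[V]$ is a forest, $Q(G,T)$ is the relaxation given by *all* the classes of [4]. On these graphs $P(G,T)$ has a compact extended formulation. We prove that its relaxation $Q(G,T)$ is nevertheless NP-hard to separate and to optimize over, and may have extension complexity $2^{\Omega(n/\log n)}$. We also answer both characterization questions of [4] for these graphs.

Section 2 treats the separation problem and Section 3 the size of formulations. Section 4 contains the characterization, Section 5 the integrality gap examples, and Section 6 some remaining questions.

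We end this section with some conventions. We write $x(W)=\sum_{v\in W}x_v$. To *prune* a tree containing at least two terminals is to delete nonterminal leaves until none is left. As in [4], we make the following assumptions.

**Assumption 1.** The terminals are pairwise nonadjacent.

**Assumption 2.** Each vertex of $V$ is adjacent to at most one terminal.

## 2. Complexity analysis

### 2.1. Encoding stable sets

Let $\Gamma$ be a graph with vertex set $J$, where $|J|\ge2$, and let $s\ge2$ be an integer not smaller than its maximum degree. For $j\in J$, let $L_j$ consist of the edges of $\Gamma$ incident to $j$, together with enough new elements, private to $j$, to make $|L_j|=s$. A set $I\subseteq J$ is stable if and only if the sets $L_j$, $j\in I$, are pairwise disjoint.

We build a graph $G_\Gamma$ with terminal set $T=\bigcup_jL_j$ as follows.

- Add a vertex $h$.
- For each $j\in J$, add a vertex $c_j$ adjacent to $h$.
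- For each $j\in J$ and $t\in L_j$, add a vertex $b_{jt}$ adjacent to $c_j$ and to $t$.

Then $G_\Gamma[V]$ is a tree of diameter four and each terminal has degree at most two. Moreover, $n=1+(s+1)|J|$ and $k\le s|J|$.

For $z\in[0,1]^J$, put $\lambda_j=(s-1+z_j)/s^2$, and note that $\lambda_j\le1/s$. Define $x^z\in[0,1]^V$ by

$$x^z_h=\frac{s-1}{s},\qquad x^z_{c_j}=0,\qquad x^z_{b_{jt}}=1-\lambda_j.$$

For a terminal tree $H$, let $I(H)$ be the set of those $j$ for which $H$ contains all $s$ vertices $b_{jt}$.

**Lemma 2.1.** *For every terminal tree $H$ of $G_\Gamma$, the set $I(H)$ is stable in $\Gamma$, and*

$$|T(H)|-1-\ell_H(x^z)\ \le\ \frac{z(I(H))-1}{s}. \tag{2}$$

*Every nonempty stable set equals $I(H)$ for some $H$ that satisfies (2) with equality. Consequently, $x^z\in Q(G_\Gamma,T)$ if and only if $z(I)\le1$ for every stable set $I$ of $\Gamma$.*

**Proof.** Let $q_j$ be the number of vertices $b_{jt}$ in $H$, and let $J'=\{j:q_j\ge1\}$. If $b_{jt}$ is in $H$, then so are both its edges, since it cannot be a leaf. Each terminal of $H$ has exactly one neighbor in $H$. It follows that $|T(H)|=\sum_jq_j$ and that $I(H)$ is stable.

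If $|J'|\ge2$, then $d_H(h)=|J'|$. If $|J'|=1$, then $h$ is not in $H$. In both cases $x_h$ has coefficient $|J'|-1$ in $\ell_H$. Therefore

$$|T(H)|-1-\ell_H(x^z)=-\frac1s+\sum_{j\in J'}\Big(q_j\lambda_j-\frac{s-1}{s}\Big).$$

The term of index $j$ equals $z_j/s$ if $q_j=s$, and is nonpositive otherwise. This proves (2).

Given a nonempty stable set $I$, take the vertices $c_j$, $b_{jt}$ and $t$ for $j\in I$ and $t\in L_j$, together with $h$ if $|I|\ge2$. They form a terminal tree with $J'=I(H)=I$, for which equality holds. ■

### 2.2. Hardness of separation

**Theorem 2.1.** *It is NP-complete to decide whether a rational point $x\in[0,1]^V$ violates a terminal tree inequality. This holds even if $G[V]$ is a tree of diameter four, each terminal has degree at most two, and $x$ satisfies all terminal path and star tree inequalities.*

**Proof.** A violated tree is a certificate, so the problem is in NP. We reduce from the problem of deciding whether $\Gamma$ has a stable set of size $\kappa$, where $2\le\kappa\le|J|$. Choose $s$ as small as allowed, and set $z_j=1/(\kappa-1)$ for all $j$. By Lemma 2.1, $x^z$ violates an inequality (1) if and only if such a stable set exists.

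By (2), a violated tree $H$ has $|I(H)|\ge\kappa\ge2$. It therefore contains $h$, and $d_H(c_j)=s+1\ge3$ for each $j\in I(H)$. So $H$ is neither a path nor a star tree. ■

**Corollary 2.1.** *Minimizing a nonnegative linear function over $Q(G,T)$ is NP-hard under Turing reductions, even if $G[V]$ is a tree of diameter four.*

**Proof.** Raising a coordinate to 1 preserves membership in $Q(G,T)$. Hence minimizing an arbitrary linear function reduces to minimizing its positive part. By the equivalence of optimization and separation [11], a polynomial optimization algorithm would then solve the problem of Theorem 2.1. ■

### 2.3. Separation algorithms and their optimality

We now determine how far the polynomial separation of star trees can be extended. Let $N$ be the size of the input $(G,T,x)$, where $x\in[0,1]^V$. For an integer $\beta\ge1$, *$\beta$-separation* is the following task: return a violated inequality (1), or correctly report that no terminal tree with at most $\beta$ branching vertices is violated. The algorithms below adapt standard Steiner tree methods.

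**Theorem 2.2.** *In every graph,*

(a) *inequalities (1) can be separated in time $3^kN^{O(1)}$;*

(b) *$\beta$-separation can be solved in time $n^\beta N^{O(1)}$.*

*Under the Exponential Time Hypothesis (ETH), these bounds cannot be replaced by $2^{o(n+k)}N^{O(1)}$ and by $f(\beta)N^{o(\beta)}$, respectively, for any computable $f$. This holds even if $G[V]$ is a tree of diameter four.*

**Proof.** For each $u\in V$ and each neighbor $v$ of $u$, create an arc $(u,v)$ of cost $x_u$. No arc leaves a terminal. If $A$ is an arborescence with root $r\in V$ containing $q$ terminals, define its *excess* to be

$$q-1+x_r-\operatorname{cost}(A).$$

Orienting a terminal tree $H$ away from any $r\in V(H)$ gives an arborescence of excess $|T(H)|-1-\ell_H(x)$.

Conversely, suppose that $A$ has positive excess. Then $q\ne0$ because $x_r\le1$. Hence $\operatorname{cost}(A)\ge x_r$, which forces $q\ge2$. We have $\operatorname{cost}(A)-x_r=\sum_v(d_A(v)-1)x_v$, where the sum is over the nonterminal vertices of $A$. Pruning does not increase this sum, so it yields a violated terminal tree. It thus suffices to look for an arborescence of positive excess.

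(a) The Dreyfus–Wagner recursion [6], which also applies to digraphs, finds a cheapest arborescence rooted at $r$ and containing $T'$, for all $r\in V$ and $T'\subseteq T$, in total time $3^kN^{O(1)}$. We test the excess of each.

(b) Enumerate the sets $B\subseteq V$ with $1\le|B|\le\beta$, and the roots $r\in B$. In the complete digraph on $B$ with shortest path distances as costs, compute a cheapest spanning arborescence rooted at $r$. Let $\sigma$ be its cost, and skip this choice if $\sigma$ is infinite. Replace its arcs by shortest paths, and add a shortest path from $B$ to each terminal at distance less than 1 from $B$. The union contains an arborescence rooted at $r$ of excess at least

$$x_r-1-\sigma+\sum_{t\in T}\max\{0,\,1-\operatorname{dist}(B,t)\}. \tag{3}$$

Suppose that $H$ is violated and has at most $\beta$ branching vertices. Let $B$ be the set of these vertices, or any single vertex of $V(H)$ if $H$ is a path. Orient $H$ away from some $r\in B$ and split it at $B$ into directed paths. The paths between vertices of $B$ define a spanning arborescence on $B$, and the others lead from $B$ to the terminals of $H$. So (3) is at least the excess of $H$, which is positive.

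For the lower bounds, we use the reduction of Theorem 2.1. Under ETH, the stable set problem has no $2^{o(|J|)}$ algorithm on graphs of bounded degree [12,13]. For these graphs $n+k=O(|J|)$, which gives the first bound. Under ETH, it also has no $f(\kappa)|J|^{o(\kappa)}$ algorithm on general graphs [2]. A stable set of size $\kappa$ gives a violated tree with at most $\kappa+1$ branching vertices. Thus $(\kappa+1)$-separation decides whether such a set exists. Since $N=|J|^{O(1)}$, the second bound follows. ■

**Remark 2.1.** The diameter in Theorem 2.1 cannot be lowered unless P = NP. If $G[V]$ is a tree of diameter at most three, every terminal tree has at most two branching vertices, and Theorem 2.2(b) applies.

## 3. Formulations

The *extension complexity* $\operatorname{xc}(K)$ of a polytope $K$ is the least number of inequalities in a linear system whose solution set projects onto $K$. Equations are not counted. The next proposition is the standard formulation of dynamic programming on a tree, included for comparison.

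**Proposition 3.1.** *If $G[V]$ is a forest, then $\operatorname{xc}(P(G,T))=O(nk)$.*

**Proof.** Assign to each vertex of $V$ a state in $T\cup\{0\}$. A neighbor of a terminal $t$ must have state $t$ or $0$, and adjacent vertices may not have two different terminals as states. The sets of vertices in state 0 that arise are exactly the separators.

Introduce a probability distribution on the allowed states of each vertex. For each edge of $G[V]$, introduce one on its at most $3k+1$ allowed pairs of states, and require its marginals to be the distributions of the two ends. Sampling from the roots of the forest downwards turns any solution into a distribution on allowed assignments with these marginals. Hence the probabilities of state 0 describe $P(G,T)$. ■

The relaxation behaves very differently. The following bound needs no complexity assumption.

**Theorem 3.1.** *There is an infinite family of instances, with $G[V]$ a tree of diameter four and $k\le n$, such that $\operatorname{xc}(Q(G,T))\ge2^{\Omega(n/\log n)}$.*

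**Proof.** Göös, Jain and Watson [10] construct graphs $\Gamma$ of bounded degree whose stable set polytope $\operatorname{STAB}(\Gamma)$ has extension complexity $2^{\Omega(|J|/\log|J|)}$. Take $G=G_\Gamma$ with $s$ constant, so that $n=\Theta(|J|)$. By Lemma 2.1,

$$K:=\{z\ge0: z(I)\le1\text{ for all stable }I\}=\{z\in[0,1]^J:x^z\in Q(G,T)\}.$$

The map $z\mapsto x^z$ is affine, so $\operatorname{xc}(K)\le\operatorname{xc}(Q(G,T))+2|J|$. By antiblocking duality [17],

$$\operatorname{STAB}(\Gamma)=\{y\ge0: y^\top z\le1\text{ for all }z\in K\}.$$

Following Martin [16], we dualize the linear program $\max\{y^\top z:z\in K\}$, written with a smallest extended formulation of $K$. Its value is at most 1 if and only if there is a dual solution of value at most 1. The dual constraints are linear in $y$ and the multipliers, and include $\operatorname{xc}(K)$ inequalities. Hence

$$\operatorname{xc}(\operatorname{STAB}(\Gamma))\le\operatorname{xc}(K)+|J|+1\le\operatorname{xc}(Q(G,T))+3|J|+1,$$

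and the result follows. ■

## 4. Polyhedral analysis

Throughout this section, $G[V]$ is a forest. A vertex of $V$ is *free* if it is not adjacent to a terminal. For an edge $vu$ of $G[V]$, let $L(v,u)$ be the set of terminals that can be reached from $v$ by a path which starts with $vu$ and whose internal vertices, except the last one, are free vertices of $V$. Thus $L(v,u)=\{t\}$ if $u$ is adjacent to the terminal $t$. If $u$ is free, $L(v,u)$ is the union of the sets $L(u,u')$ over the neighbors $u'\ne v$ of $u$.

An *odd crown* consists of a free vertex $v$, distinct neighbors $u_1,\dots,u_p$ of $v$ and distinct terminals $t_1,\dots,t_p$, where $p\ge3$ is odd, such that

$$t_i,\,t_{i+1}\in L(v,u_i)\qquad\text{for } i=1,\dots,p,$$

with $t_{p+1}=t_1$.

**Theorem 4.1.** *If $G[V]$ is a forest, the following are equivalent.*

(a) *$Q(G,T)=P(G,T)$.*

(b) *The system formed by inequalities (1) and $0\le x\le1$ is TDI.*

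(c) *$G$ has no odd crown.*

The integer points of $Q(G,T)$ are the incidence vectors of the separators, so (b) implies (a) by the Edmonds–Giles theorem [17]. We prove the other two implications in turn.

### 4.1. Odd crowns give fractional points

**Lemma 4.1.** *If $x\in[0,1]^V$ violates a terminal tree inequality, then it violates one whose tree has no vertex $u$ with $x_u=1$.*

**Proof.** Take a violated tree $H$ with the fewest vertices, and suppose that $x_u=1$ for some $u\in V(H)$. Let the $d=d_H(u)$ components of $H-u$ contain $q_1,\dots,q_d\ge1$ terminals. The $i$th component contributes at least $q_i-1$ to $\ell_H(x)$. This is trivial if $q_i=1$, and otherwise follows by pruning the component and using the minimality of $H$. Hence $\ell_H(x)\ge\sum_i(q_i-1)+d-1=|T(H)|-1$, a contradiction. ■

**Proof of (a) ⇒ (c).** Consider an odd crown. For each $i$, choose paths from $v$ to $t_i$ and to $t_{i+1}$ as in the definition of $L(v,u_i)$. Let $b_i$ and $b_i'$ be their last internal vertices, which are distinct by Assumption 2. The last common vertex $c_i$ of the two paths is free and different from $v$.

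Let $U$ be the set of nonterminal vertices of these $2p$ paths. Then $G[U]$ is a tree in which only the vertices $b_i,b_i'$ have terminal neighbors. Let $U_0$ consist of the vertices of $U$ other than $v$ and the $b_i,b_i',c_i$. Put $\mu=2/(p+1)$ and define

$$\bar x_v=\bar x_{b_i}=\bar x_{b_i'}=\mu,\qquad \bar x_{c_i}=1-2\mu,$$

with $\bar x=0$ on $U_0$ and $\bar x=1$ on $V\setminus U$.

We first show that $\bar x\in Q(G,T)$. By Lemma 4.1, it suffices to consider terminal trees $H$ with $V(H)\subseteq U$. Let $q_i=|V(H)\cap\{b_i,b_i'\}|$, and let $d$ be the number of indices with $q_i\ge1$. The tree has $q=\sum_iq_i\le p$ terminals.

If $d=1$, then $H$ is a path through some $b_i,c_i,b_i'$, and $\ell_H(\bar x)=1$. If $d\ge2$, then $d_H(v)=d$, and $d_H(c_i)=q_i+1$ whenever $q_i\ge1$. Hence

$$\ell_H(\bar x)=(d-1)\mu+q(1-2\mu)+q\mu=q-\mu(q-d+1).$$

Here $q-d$ is the number of indices with $q_i=2$, which is at most $(p-1)/2$. Thus $\ell_H(\bar x)\ge q-1$.

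Next, the incidence vector of every separator $S$ disjoint from $U_0$ satisfies

$$(p-2)x_v+\sum_{i=1}^p\big(x_{b_i}+x_{b_i'}+2x_{c_i}\big)\ \ge\ 2p-2. \tag{4}$$

Indeed, each term of the sum is at least 1, which settles the case $v\in S$. If $v\notin S$, its component in $G-S$ contains at most one terminal. For at least $p-2$ indices it therefore contains neither $t_i$ nor $t_{i+1}$, and the corresponding terms are at least 2.

At $\bar x$, the left-hand side of (4) equals $2p-(p+2)\mu<2p-2$. Since $\bar x$ vanishes on $U_0$, it is not a convex combination of incidence vectors of separators. ■

### 4.2. Packing terminal trees

We need a theorem of Berge. A hypergraph, possibly with repeated edges, is *balanced* if there are no distinct elements $y_1,\dots,y_p$ and edges $E_1,\dots,E_p$, with $p\ge3$ odd, such that $E_i\cap\{y_1,\dots,y_p\}=\{y_i,y_{i+1}\}$ for all $i$, where $y_{p+1}=y_1$.

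**Theorem 4.2** (Berge [1]; see also [17, Chapter 83]). *If each element of a balanced hypergraph lies in at most $M$ edges, then the edges can be colored with $M$ colors so that edges of the same color are disjoint.*

We follow the usual dynamic program for the MTVSP on a tree, and use Theorem 4.2 at each free vertex to build a dual solution of the same value.

**Proof of (c) ⇒ (b).** A terminal tree $H$ has *value* $|T(H)|-1$ and puts *load* $d_H(u)-1$ on each $u\in V(H)$. Given $w\in\mathbb Z_+^V$, a *packing* is a family of trees, with repetitions allowed, whose total load on each $u$ is at most $w_u$. Its value is the sum of their values.

It suffices to find, for each such $w$, a packing of terminal trees and a separator whose weight is at most the value of the packing. The packing is then an optimal integer dual solution. For an integer vector $w$ with negative entries, apply this to its positive part, add the vertices of negative weight to the separator, and give each corresponding constraint $-x_u\ge-1$ the multiplier $-w_u$.

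The components of $G[V]$ can be treated separately, so assume that $G[V]$ is a rooted tree. Let $G_v$ be the subgraph induced by $T$, $v$ and the descendants of $v$. If $v$ has parent $v'$, put $B_v=L(v',v)$ and $X_v=L(v,v')$. These are the terminals seen below and above $v$. If $u_1,\dots,u_d$ are the children of $v$, then

$$\begin{aligned}
&B_v=X_{u_j}=\{t_0\} &&\text{if $v$ is adjacent to the terminal } t_0,\\
&B_v=\bigcup_jB_{u_j},\quad X_{u_j}=X_v\cup\bigcup_{i\ne j}B_{u_i} &&\text{if $v$ is free.}
\end{aligned}\tag{5}$$

At the root, put $X_v=\emptyset$ and define $B_v$ by (5).

An *open tree at $v$* is a subtree $O$ of $G_v$, rooted at $v$, whose childless vertices are exactly its terminals. Its value is $|T(O)|-1$, and its load on a nonterminal vertex is the number of children of that vertex in $O$. We use two operations.

- *Closing* an open tree means pruning it, or discarding it if it has only one terminal. This preserves its value and increases no load.
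- *Joining* applies to $c\ge1$ open trees at distinct children of $v$ with pairwise disjoint terminal sets. It attaches their roots to $v$, which gives an open tree at $v$. The total value grows by $c-1$. The load on $v$ is $c$, and becomes $c-1$ if the new tree is then closed.

Finally, a separator $S$ of $G_v$ is *$t$-admissible* if $v\in S$ or no terminal other than $t$ can be reached from $v$ in $G_v-S$.

**Claim 4.1.** *For each $v\in V$ there are a function $g_v:T\to\mathbb Z_+$ and a packing in $G_v$, of some value $\nu_v$, consisting of terminal trees and of $\pi_v\ge0$ open trees $O_1,\dots,O_{\pi_v}$ at $v$, such that*

(i) *$\max_tg_v(t)=\pi_v$, and $g_v(t)=0$ for $t\notin B_v$;*

(ii) *$T(O_i)\subseteq B_v$, and a terminal $t\in X_v$ belongs to $O_i$ if and only if $i\le g_v(t)$;*

(iii) *for each $t\in T$, there is a $t$-admissible separator of $G_v$ of weight at most $\nu_v+\pi_v-g_v(t)$.*

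By (i) and (iii), $G_v$ has a separator of weight at most $\nu_v$. So the implication follows by applying the claim at the root and closing the open trees.

**Proof of Claim 4.1.** We use induction from the leaves upwards. Start with the union of the packings of the children $u_1,\dots,u_d$ of $v$, where $d=0$ is allowed. Put

$$\nu=\sum_j\nu_{u_j},\qquad W=\sum_j\pi_{u_j},\qquad f(t)=\sum_jg_{u_j}(t).$$

There are two ways to obtain a $t$-admissible separator of $G_v$.

- Take $v$ and a cheapest separator of each $G_{u_j}$. The weight is at most $\nu+w_v$.
- If $v$ is free or adjacent to $t$, take a cheapest $t$-admissible separator of each $G_{u_j}$. The weight is at most $\nu+W-f(t)$.

**Case 1.** *$v$ is adjacent to a terminal $t_0$.*

By (5) and (ii), exactly $W-f(t_0)$ open trees of the children avoid $t_0$. Let $a=\min\{w_v,W-f(t_0)\}$. Extend $a$ of these trees through $v$ to $t_0$. Each becomes a terminal tree, gains one unit of value and puts load 1 on $v$. Close the other open trees, so that $\nu_v=\nu+a$.

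As open trees at $v$, take $\pi_v=w_v-a$ copies of the edge $vt_0$. Set $g_v(t_0)=\pi_v$ and $g_v(t)=0$ for $t\ne t_0$. Conditions (i) and (ii) are immediate, and (iii) follows from the two bounds above.

**Case 2.** *$v$ is free.*

Let $M=\max_tf(t)$. By (i), $\pi_{u_j}\le M\le W$ for all $j$. If $M=0$, then $W=0$, and we take $\nu_v=\nu$, $\pi_v=0$ and $g_v=0$. So assume that $M\ge1$.

We first partition the $W$ open trees of the children into nonempty classes $C_1,\dots,C_M$ such that each class can be joined, and

$$\text{a terminal } t\in X_v \text{ occurs in } C_i \text{ if and only if } i\le f(t). \tag{6}$$

Let $Y$ consist of $X_v$ and the terminals lying in at least two of the sets $B_{u_j}$. By (5), $Y\subseteq X_{u_j}$ for every $j$. Take new elements $e_0,\dots,e_d$, and form a hypergraph with the following families of edges.

- Family $j$, for $1\le j\le d$, has an edge $(T(O)\cap Y)\cup\{e_j\}$ for each open tree $O$ at $u_j$.
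- Family 0 has the edges $D_i=\{t\in X_v:f(t)<i\}\cup\{e_0\}$ for $i=1,\dots,M$.

By (ii) and the definition of $D_i$, each family is a chain under inclusion. Each $t\in Y$ lies in exactly $f(t)$ edges of families $1,\dots,d$, and each $t\in X_v$ also lies in $M-f(t)$ edges of family 0. Thus every element lies in at most $M$ edges, and every terminal of $X_v$ lies in exactly $M$.

This hypergraph is balanced. Indeed, suppose that $y_1,\dots,y_p$ and $E_1,\dots,E_p$ violate the definition. The $E_i$ are pairwise incomparable, so they belong to distinct families. Each $y_i$ then lies in edges of two families, and is therefore a terminal. The terminals of family $j\ge1$ lie in $L(v,u_j)$. Those of family 0 lie in $L(v,v')$, and there are none if $v$ is the root. We obtain an odd crown, contradicting (c).

Color the edges with $M$ colors by Theorem 4.2. The edges $D_i$ share $e_0$, so we may assume that $D_i$ has color $i$. Let $C_i$ be the set of open trees whose edges have color $i$. We check the required properties.

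- Two trees of $C_i$ lie at distinct children because of the elements $e_j$. A common terminal would belong to $Y$, so they have none. Hence $C_i$ can be joined.
- Each $t\in X_v$ lies in exactly one edge of color $i$, and this edge is $D_i$ precisely when $i>f(t)$. This gives (6).
- Choose $t^*$ with $f(t^*)=M$. If $t^*\in Y$, the $M$ open trees containing it have distinct colors. Otherwise $t^*$ lies in only one set $B_{u_j}$. Then $\pi_{u_j}=M$, and the open trees at $u_j$ have distinct colors. In both cases every class is nonempty.

We now build the packing. Suppose first that $w_v\le W-M$. Choose integers $1\le m_i\le|C_i|$ with $\sum_i(m_i-1)=w_v$. Join $m_i$ trees of each class $C_i$, and then close all open trees. The claim holds with $\nu_v=\nu+w_v$, $\pi_v=0$ and $g_v=0$.

Suppose next that $w_v>W-M$. Set

$$\nu_v=\nu+W-M,\qquad \pi_v=\min\{M,\,w_v-W+M\},\qquad g_v(t)=\max\{0,\,f(t)-M+\pi_v\}.$$

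Join each class. Close the trees obtained from $C_1,\dots,C_{M-\pi_v}$, and let $O_i$ be the tree obtained from $C_{M-\pi_v+i}$. The packing has value $\nu_v$, and its load on $v$ is $W-M+\pi_v\le w_v$. Condition (i) follows from the definition of $g_v$, and (ii) follows from (5) and (6). Finally,

$$\nu_v+\pi_v-g_v(t)=\nu+\min\{w_v,\,W-f(t)\},$$

which gives (iii). This proves the claim and completes the proof of Theorem 4.1. ■

### 4.3. Consequences

**Corollary 4.1.** *If $G[V]$ is a forest, the conditions of Theorem 4.1 can be tested in polynomial time.*

**Proof.** For each free vertex $v$, form the bipartite graph that joins each neighbor $u$ of $v$ to the terminals of $L(v,u)$. The odd crowns at $v$ correspond to the cycles of length $2 \bmod 4$ in this graph. Yannakakis [18] gives a polynomial algorithm for deciding whether a bipartite graph has such a cycle. ■

**Corollary 4.2.** *Inequalities (1) and $0\le x\le1$ form a TDI description of $P(G,T)$ in each of the following cases.*

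(a) *$G$ is a tree.*

(b) *$G[V]$ is a tree whose vertices of degree at least three lie on one path.*

**Proof.** In case (a), the sets $L(v,u)$ at a given vertex $v$ are pairwise disjoint, so there is no odd crown. In case (b), an odd crown would provide vertices $c_1,c_2,c_3$ as in Section 4.1. They have degree at least three in $G[V]$ and lie in different components of $G[V]-v$, so no path contains all three. ■

## 5. Integrality gap

For nonnegative weights, the *integrality gap* is the ratio of the minimum over $P(G,T)$ to the minimum over $Q(G,T)$. Take the smallest odd crown, which has three terminals and ten other vertices, with the coefficients of (4) as weights. Section 4.1 shows that its gap is at least $4/(7/2)=8/7$. More terminals give a larger gap.

**Theorem 5.1.** *For every $k\ge4$, there is a weighted instance with $k$ terminals, in which $G[V]$ is a tree, whose integrality gap is at least*

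$$\frac65-\frac{2}{5(k-2)}.$$

**Proof.** Let $r=k-2$ and $T=\{s_1,s_2,t_1,\dots,t_r\}$. Take a vertex $h$ with neighbors $a_1,\dots,a_r$. Give each $a_i$ two further neighbors $c_{i1}$ and $c_{i2}$. Give each $c_{ij}$ two further neighbors, one adjacent to $t_i$ and the other to $s_j$. Call the vertices $a_i$ and the $4r$ neighbors of terminals *light*. Light vertices have weight 1, and the other vertices have weight $3r$.

We show that every separator $S$ has weight at least $3r-1$. We may assume that $S$ contains only light vertices. The component of $G[V]-h$ containing $a_i$ has two disjoint terminal paths, so it meets $S$ at least twice. Suppose that it meets $S$ exactly twice. Then $a_i\notin S$, and each of $c_{i1},c_{i2}$ keeps its link to one of its two terminals. These terminals must coincide, so both are $t_i$, and $h$ is connected to $t_i$ in $G-S$. This can happen for at most one index $i$, which proves the bound.

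Now let $\bar x=1/2$ on the light vertices and $\bar x=0$ elsewhere. Its weight is $5r/2$, so it remains to show that $\bar x\in Q(G,T)$.

Let $H$ be a terminal tree with $q$ terminals. Their neighbors contribute $q/2$ to $\ell_H(\bar x)$, so (1) is equivalent to

$$\sum_{a_i\in V(H)}(d_H(a_i)-1)\ \ge\ q-2=\sum_{v\in V(H)}(d_H(v)-2). \tag{7}$$

Let $\alpha$ be the number of vertices $a_i$ in $H$, and let $\gamma$ be the number of vertices $c_{ij}$ of degree three in $H$. Each such $c_{ij}$ is linked to the leaf $s_j$, so $\gamma\le2$.

If $h\in V(H)$, then $d_H(h)=\alpha$, and (7) reads $\alpha\ge\alpha-2+\gamma$, which holds. If $h\notin V(H)$, then (7) reads $\alpha\ge\gamma$. In this case $q\le3$, so $\gamma\le1$, and $\gamma=1$ implies $\alpha=1$. Hence (7) holds again. ■

## 6. Conclusion

We have shown that separating the terminal tree inequalities is NP-complete, which answers the question in [4, Remark 4.2]. Unless P = NP, the heuristic used in [4] for this class cannot be replaced by an exact polynomial algorithm, even when $G[V]$ is a tree. On such graphs the relaxation may also require extended formulations of nearly exponential size, although the integer polytope has a compact one. When $G[V]$ is a forest, odd crowns are the only obstruction to integrality and to total dual integrality.

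Two questions are not settled here. The first is to extend Theorem 4.1 to graphs in which $G[V]$ has cycles, which would generalize both it and the theorem of Jost and Naves. The second is to find the exact worst-case integrality gap when $G[V]$ is a forest, for which Section 5 gives only lower bounds.
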